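# Slice-wise Wasserstein Averages of Nearby Densities: A Sharp Threshold at Tail Index Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced Wasserstein regression averages the quantile functions of one-dimensional projections of multivariate distributions. Its theory assumes that the averaged slices belong to a multivariate distribution, which is false in general. We study smooth densities on $\mathbb R^p$, $p\ge2$, that decay like $|z|^{-p-\alpha}$, and find a sharp threshold. For $\alpha<2$, slice-wise averages of densities that are close in relative error are always probability densities, so every such density has a neighborhood contained in a convex model. For $\alpha\ge2$, this fails arbitrarily close to every density. For non-integer $\alpha>2$, finitely many moment identities are necessary and sufficient for nearby densities. The positive result also yields an explicit nonlinear slicing of the unit ball with the same local property. In both favorable settings we study regression, assuming regular tails and a population fit that is a positive density of the same order. With probability tending to one, the slice-wise estimator is a density without any regularization and solves the sliced Wasserstein least squares problem exactly. Its uniform relative error is of order $n^{-1/2}$ for global and $n^{-2/5}$ for local Fréchet regression.

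## 1 Introduction

Joint laws of asset returns, or of mortality and temperature, are examples of data objects that are multivariate distributions. For distributions on the line, regression in the Wasserstein geometry is well understood, because quantile functions form a convex set on which Fréchet regression reduces to least squares (Petersen and Müller, 2019). Slicing aims to carry this simplicity to higher dimensions. One projects in every direction, averages the quantile functions, and reassembles the result (Bonneel et al., 2015).

Chen, Zhou and Müller (2023), henceforth CZM, built a regression theory on this idea for general slicing transforms. Their slice-averaged (SAW) estimator minimizes a sliced Wasserstein loss over multivariate distributions. Their slice-wise (SWW) estimator fits each slice separately and then applies a regularized inverse. The analysis rests on two assumptions: (A1), that the sliced model is closed and convex, and (A2), that the slice-wise population fit comes from a distribution. For the Radon transform and $k\ge p+1$ derivatives, their sup norm rates for SWW are $n^{-2(k-p)/(7k)}$ in the global and $n^{-8(k-p)/(35k)}$ in the local case.

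It is not clear which models satisfy these assumptions. Sliced Wasserstein space is not geodesic (Park and Slepčev, 2025; Kitagawa and Takatsu, 2023), so some pairs of distributions have no slice-wise average. Hopper (2024) found explicit finite-parameter families of geodesics beyond translations and dilations. Díaz Martín and Murphy (2026) give optimality conditions for sliced barycenters, and Park and Gaynanova (2026) develop regression in a semiparametric model with a different metric. We are not aware of an earlier convex sliced model, for $p\ge2$, that contains all small smooth perturbations of a density.

We show that, for smooth densities with power tails of index $\alpha$, such models exist exactly when $\alpha<2$. For non-integer $\alpha>2$ we characterize the averages of nearby densities that are distributions. We then transfer the positive result to smooth positive densities on a ball, by a new slicing. Under a quantitative form of (A2) and a tail regularity condition, SAW and SWW coincide with probability tending to one in these settings, and they attain the Euclidean rates in sup norm.

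The threshold has a simple explanation. The $j$th moment of a Radon transform is a homogeneous polynomial of degree $j$ in the direction (Helgason, 1965). Quantile averaging preserves this for $j=0,1$ and typically violates it for $j=2$. The violation adds a signed term of order $|z|^{-p-2}$ to the inverse, and a density with $\alpha<2$ can absorb that term.

The link between finitely many moment conditions and the decay of the inverse is due to Solmon (1987) and Madych and Solmon (1988); see also Katsevich (1997). Our Lemma B.5 is a quantitative form of it. The special role of integer tail indices is familiar from Cramér–Wold theorems for regular variation (Boman and Lindskog, 2009). What is new here is the analysis of the nonlinear quantile map, the threshold, and their statistical consequences.

Section 2 introduces the setting. Section 3 contains the existence results and Section 4 the slicing of the ball. Regression is studied in Section 5, and Section 6 discusses limitations. Auxiliary results and proofs are in the Appendix.

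## 2 Slicing Transforms for Distributions with Power Tails

### 2.1 Preliminaries

Let $p\ge2$, let $\Theta$ be the unit sphere of $\mathbb R^p$ with its uniform probability measure, and write $\langle z\rangle=(1+|z|^2)^{1/2}$. Denote by $\mathcal H_j$ the restrictions to $\Theta$ of homogeneous polynomials of degree $j$. For a tail index $\alpha>0$, put
$$|h|_r=\max_{|\beta|\le r}\sup_z\langle z\rangle^{p+\alpha+|\beta|}|\partial^\beta h(z)|,\qquad \Delta(f,g)=\sup_z\Big|\frac{f(z)}{g(z)}-1\Big|.$$
The class $\mathcal F=\mathcal F(\alpha,k,M)$ consists of the probability densities $f\in C^k(\mathbb R^p)$ that satisfy (F1). We assume (F2) throughout.

**(F1)** $|f|_k\le M$ and $f(z)\ge M^{-1}\langle z\rangle^{-p-\alpha}$.

**(F2)** $k\ge\ell$, where $\ell=p+\lfloor\alpha\rfloor+1$.

For regression we use the subclass $\mathcal F_\delta$, $0<\delta\le\min(\alpha,1)$, defined by one further condition.

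**(F3)** There is a function $a_f$ on $\Theta$ such that $\big||z|^{p+\alpha}f(z)-a_f(z/|z|)\big|\le M|z|^{-\delta}$ for $|z|\ge1$.

Multivariate Student densities with $\alpha$ degrees of freedom satisfy these conditions for some $M$. So does any Schwartz density mixed with a positive fraction of such a density. No symmetry or unimodality is required. We use the neighborhoods
$$\mathcal N_\varepsilon(f_0)=\{f\in\mathcal F:\Delta(f,f_0)\le\varepsilon\}.$$

### 2.2 Quantile Fields and Slice-wise Averages

The slice of $Z\sim\mu$ in direction $\theta$ is the law of $\sigma\{\operatorname{arsinh}(Z\cdot\theta)\}$. We consider two choices of $\sigma$.

**(S1)** $\sigma=\sinh$, which gives the Radon transform.

**(S2)** $\sigma(y)=\tanh(y/4)$, with $\alpha=1/2$. This is used in Section 4.

The *quantile field* $\gamma_\mu(\theta,s)$, $0<s<1$, is the quantile function of this slice. We write $\gamma_f$ if $\mu$ has density $f$. A field is *realizable* if it equals $\gamma_\mu$ for a probability measure $\mu$, which is then unique by the Cramér–Wold theorem. Slices are weakly continuous in $\theta$, so for the fields considered here, equality for almost every $\theta$ implies equality for every $\theta$. A *slice-wise average* is
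$$\bar\gamma=\sum_{i=1}^nw_i\gamma_{\mu_i},\qquad\sum_{i=1}^nw_i=1.\tag{1}$$
Negative weights are allowed, since they occur in Fréchet regression.

The sliced Wasserstein distance is
$$d^2(\gamma,\gamma')=\int_\Theta\int_0^1(\gamma-\gamma')^2\,\omega(s)\,ds\,d\theta$$
with $\omega\equiv1$. Under (S1) with $\alpha\le2$ it can be infinite. In that case we take any $\omega>0$ with $\int\omega(s)\{s(1-s)\}^{-2/\alpha}ds<\infty$; no result depends on the choice. For square integrable fields,
$$\sum_iw_i\,d^2(\gamma_{\mu_i},\gamma)=d^2(\bar\gamma,\gamma)+\text{constant}.\tag{2}$$
Hence, if $\bar\gamma=\gamma_\mu$, then $\mu$ is both the unregularized SWW fit and the unique SAW fit among all distributions at finite distance. This relation between the two problems goes back to Bonneel et al. (2015).

## 3 Existence of Slice-wise Averages

We begin with an elementary obstruction.

**Proposition 3.1.** *Assume (S1). Let $\mu_1,\dots,\mu_n$ have finite second moments and the same $p$ coordinate marginals, and let all $w_i>0$. If (1) is realizable, then $\mu_1=\dots=\mu_n$.*

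Thus, for the Radon transform, (A1) fails in every finite-variance model that contains two different distributions with the same marginals. The next theorem shows that moment identities are the only local obstruction.

**Theorem 3.2 (Local characterization).** *Assume (S1) or (S2), and $\alpha\notin\{2,3,\dots\}$. For every $W\ge1$ there is $\varepsilon=\varepsilon(p,\alpha,k,M,W)>0$ with the following property. Let $f_0\in\mathcal F$, $f_1,\dots,f_n\in\mathcal N_\varepsilon(f_0)$, $\sum w_i=1$ and $\sum|w_i|\le W$. Then $\bar\gamma=\sum w_i\gamma_{f_i}$ is realizable if and only if*
$$\int_0^1\bar\gamma(\cdot,s)^j\,ds\in\mathcal H_j\quad\text{for all integers }2\le j<\alpha.\tag{3}$$
*In that case $\bar\gamma=\gamma_{\bar f}$ for a density $\bar f\in C^{k-\ell}$ with $\Delta(\bar f,f_0)\le1/2$. The same holds for $\bar\gamma=E(w\gamma_f)$ if $f\in\mathcal N_\varepsilon(f_0)$ and $w$ are random, with $Ew=1$ and $E|w|\le W$.*

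Condition (3) is empty for $\alpha<2$. This gives the main result.

**Theorem 3.3 (Sharp threshold).** *Assume (S1), and let $\alpha>0$ and $f_0\in\mathcal F$.*

*(a) If $\alpha<2$, all averages in Theorem 3.2 are realizable. Moreover, every element of the $d$-closed convex hull of $\{\gamma_f:f\in\mathcal N_\varepsilon(f_0)\}$ is the field of a density between $f_0/2$ and $3f_0/2$.*

*(b) If $\alpha\ge2$, put $f_1=f_0+\lambda\,\partial_1\partial_2\langle z\rangle^{2-p-\alpha}$. For all sufficiently small $\lambda\ne0$, $f_1\in\mathcal F(\alpha,k,2M)$, and $(1-w)\gamma_{f_0}+w\gamma_{f_1}$ is not realizable for any $0<w<1$.*

Part (a) provides a closed convex model, as required by (A1), around every member of $\mathcal F$. For nonnegative weights, only the shapes of the distributions need to be close. Their locations and scales may be arbitrary, because the law of $b+aZ$, $a>0$, has field $b\cdot\theta+a\gamma_\mu$.

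Some restriction on shapes is necessary. Take two different smooth compactly supported densities with equal marginals, and mix each with a vanishing fraction of a Student density. If all the midpoints were realizable, they would be tight, and a weak limit would contradict Proposition 3.1.

For $2<\alpha<3$ there is a single obstruction, and it can be removed by adjusting the tails. Call a field *odd* if $v(-\theta,1-s)=-v(\theta,s)$, as every $\gamma_f$ with $f\in\mathcal F$ is.

**Corollary 3.4 (Flat families with finite variance).** *Assume (S1), $2<\alpha<3$ and $f\in\mathcal F$. Let $0<s_0<1/2$, and let $v_1,\dots,v_q$ be odd $C^{k+1}$ fields that vanish for $s\notin[s_0,1-s_0]$. There are fields $v_i^*$, equal to $v_i$ for $s\in[s_0,1-s_0]$, such that for all small $x\in\mathbb R^q$*
$$\gamma_x=\gamma_f+\sum_ix_iv_i^*$$
*is the field of a positive density with finite variance. For some $c>0$, $d(\gamma_x,\gamma_{x'})=c|x-x'|$.*

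The union of these classes over $M$ is dense in the usual sliced Wasserstein space. That space therefore contains isometric Euclidean balls of every finite dimension, centered at a dense set of points. Their directions can be prescribed freely on any central range of quantile levels.

## 4 A Slicing Transform for the Ball

Let $D$ be the closed unit ball. As in CZM, consider the class $\mathcal F_D$ of densities on $D$ with $\|f\|_{C^k(D)}\le M$ and $f\ge1/M$, where $k\ge p+1$. The Radon transform has two defects on this class. Proposition 3.1 applies, and the slice densities vanish at the ends of their supports.

Both defects can be removed by sending the boundary to infinity. For $|z|<1$, define
$$T(z)=\frac z{(1-|z|^2)^2},\qquad\chi(z,\theta)=\tanh\Big[\frac14\operatorname{arsinh}\{T(z)\cdot\theta\}\Big],\tag{4}$$
and let the slice of $Z$ be the law of $\chi(Z,\theta)$. This is a nonlinear slicing in the spirit of Kolouri et al. (2019). It is equivariant under rotations, and its empirical quantiles are obtained by sorting.

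**Theorem 4.1.** *The slicing (4) is injective and has the following properties on $\mathcal F_D$.*

*(a) The slice densities are bounded above and away from zero on $(-1,1)$, uniformly in $f$ and $\theta$.*

*(b) For every $W\ge1$ there is $\varepsilon=\varepsilon(p,k,M,W)>0$ such that the following holds. If $f_0,\dots,f_n\in\mathcal F_D$, $\Delta(f_i,f_0)\le\varepsilon$, $\sum w_i=1$ and $\sum|w_i|\le W$, then $\sum w_i\gamma_{f_i}$ is the field of a density on $D$ between $f_0/2$ and $3f_0/2$. The same is true of expectations as in Theorem 3.2, and of every element of the closed convex hull of $\{\gamma_f:f\in\mathcal F_D,\ \Delta(f,f_0)\le\varepsilon\}$.*

## 5 Estimation and Asymptotic Convergence

Let $(X_i,f_i)$, $i=1,\dots,n$, be independent copies of $(X,f)$, with $X\in\mathbb R^q$. We work in either of two settings:

- $f\in\mathcal F_\delta$ almost surely, with $\alpha<2$ and the Radon transform;
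- $f\in\mathcal F_D$ almost surely, with the slicing (4).

For global Fréchet regression, the population and sample fits are
$$\gamma_x=E\{s_G(X,x)\gamma_f\},\qquad\hat\gamma_x=\sum_iw_i(x)\gamma_{f_i}.$$
Here $s_G(X,x)=1+(X-EX)^\top\operatorname{Var}(X)^{-1}(x-EX)$, and $nw_i(x)$ is the same expression at $X_i$ with the sample mean and covariance. For local regression, $q=1$, $\gamma_x=E(\gamma_f\mid X=x)$, and the $w_i(x)$ are the local linear weights. Let $\mathcal X$ be the set of predictor values of interest.

**(R1)** For $x\in\mathcal X$, $\gamma_x$ is the field of a density $m(x)$. The function $\langle z\rangle^{p+\alpha}m(x)(z)$, or $m(x)(z)$ in the case of the ball, is bounded above and away from zero, uniformly in $x$ and $z$.

**(R2)** (Global.) $\mathcal X$ is bounded, $E|X|^4<\infty$, and $\operatorname{Var}(X)$ is positive definite.

**(R3)** (Local.) $\mathcal X=\{x\}$. Near $x$, the conditional density of $X$ given $f$ and its first two derivatives exist and are uniformly bounded. The density of $X$ is positive at $x$. The kernel is a bounded symmetric density with compact support, and the bandwidth is $b_n\asymp n^{-1/5}$.

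Assumption (R1) is a quantitative form of (A2). By Theorems 3.2 and 4.1, it holds automatically if the responses lie in a sufficiently small neighborhood of one density. The results below need only (R1), so the responses themselves may be far apart.

**Theorem 5.1 (Exactness and rates).** *Assume (R1) and either (R2) or (R3). With probability tending to one, for all $x\in\mathcal X$, $\hat\gamma_x$ is the field of a positive density $\hat m(x)$. This density is both the unregularized SWW estimator and the unique SAW estimator in the sense of (2). Moreover,*
$$\sup_{x\in\mathcal X}\Delta\{\hat m(x),m(x)\}=\begin{cases}O_p(n^{-1/2})&\text{under (R2)},\\O_p(n^{-2/5})&\text{under (R3)}.\end{cases}$$

These are the rates for real-valued responses. On the ball they hold in sup norm under the smoothness $k\ge p+1$ used by CZM. On $\mathbb R^p$ they control relative errors arbitrarily far into the tails.

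**Theorem 5.2 (Limit distribution).** *Assume (R1), (R2) and $k\ge\ell+1$, which on the ball means $k\ge p+2$. For fixed $x\in\mathcal X$, the process $\sqrt n\{\hat m(x)/m(x)-1\}$ converges weakly in sup norm to a tight centered Gaussian process.*

Suppose now that only $N$ independent observations from each $f_i$ are available. On the ball, first map them by $T$, which leads to a class $\mathcal F_\delta$ with $\alpha=\delta=1/2$ (see Appendix C.5). Treating the class as known, choose $\hat f_i\in\mathcal F_\delta$ to minimize, to within $1/N$, the largest deviation from the empirical measure over half-spaces.

**Theorem 5.3 (Estimated densities).** *Put $\kappa=\frac\delta{\alpha+\delta}\big(1-\frac\ell{k+1}\big)$. If $N\gtrsim n^{1/\kappa}\log n$, then Theorem 5.1 remains true when $\hat f_i$ replaces $f_i$ in the estimator.*

## 6 Discussion and Outlook

For smooth densities with power tails, the local failure of convexity in the sliced geometry is a matter of moments. It disappears below tail index two, and a suitable slicing removes it on the ball. In these settings the slower rate and the regularization parameter of SWW are not needed.

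The results have limitations. The radius $\varepsilon$ is not explicit and depends on the dimension, and averages are guaranteed only $k-\ell$ derivatives. For integer $\alpha\ge2$ we prove failure but give no characterization. The slicing (4) defines a different regression target from the Radon transform, and it is not translation equivariant. Finally, the preliminary estimator in Theorem 5.3 is theoretical. Its requirement on $N$ is not optimized and, in low dimensions, is stronger than that of CZM.

## References

Boman, J. and Lindskog, F. (2009). Support theorems for the Radon transform and Cramér–Wold theorems. *J. Theoret. Probab.* 22, 683–710.

Bonneel, N., Rabin, J., Peyré, G. and Pfister, H. (2015). Sliced and Radon Wasserstein barycenters of measures. *J. Math. Imaging Vision* 51, 22–45.

Chen, H., Zhou, Y. and Müller, H.-G. (2023). Sliced Wasserstein regression. arXiv:2306.10601.

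Díaz Martín, R. and Murphy, J. M. (2026). Sliced Wasserstein barycenters: the analysis approach within the barycentric coding model in the Wasserstein space. arXiv:2610.08734.

Helgason, S. (1965). The Radon transform on Euclidean spaces, compact two-point homogeneous spaces and Grassmann manifolds. *Acta Math.* 113, 153–180.

Hopper, J. S. (2024). Sliced Wasserstein geodesics and equivalence of metrics. arXiv:2407.07219.

Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* 19, 216–231.

Katsevich, A. I. (1997). Range of the Radon transform on functions which do not decay fast at infinity. *SIAM J. Math. Anal.* 28, 852–866.

Kitagawa, J. and Takatsu, A. (2023). Sliced optimal transport: is it a suitable replacement? arXiv:2311.15874.

Kolouri, S., Nadjahi, K., Şimşekli, U., Badeau, R. and Rohde, G. (2019). Generalized sliced Wasserstein distances. *Adv. Neural Inf. Process. Syst.* 32.

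Madych, W. R. and Solmon, D. C. (1988). A range theorem for the Radon transform. *Proc. Amer. Math. Soc.* 104, 79–85.

Park, J. and Gaynanova, I. (2026). Fréchet regression of multivariate distributions with nonparanormal transport. arXiv:2603.07014.

Park, S. and Slepčev, D. (2025). Geometry and analytic properties of the sliced Wasserstein space. *J. Funct. Anal.*; arXiv:2311.05134.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47, 691–719.

Solmon, D. C. (1987). Asymptotic formulas for the dual Radon transform and applications. *Math. Z.* 195, 321–343.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix A. Notation

In Appendix B, constants depend only on $p,\alpha,k,M$, and on $B,\delta$ where these occur. Derivatives on $\Theta$ are taken along the rotation fields $\Omega_{ij}=\theta_i\partial_j-\theta_j\partial_i$, and $\Omega^b$ denotes any product of $b$ of them. The same symbols denote the rotation fields on $\mathbb R^p$. We use the Landau–Kolmogorov inequality
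$$\|g\|_{C^j}\le C\|g\|_{C^0}^{1-j/(k+1)}\|g\|_{C^{k+1}}^{j/(k+1)},\qquad0\le j\le k+1,\tag{A.1}$$
on $\Theta\times\mathbb R$ and on half-cylinders.

Fix a smooth even function $\eta$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\Pi_j$ be the identity minus the $L^2(\Theta)$ projection onto $\mathcal H_j$. It is bounded on every $C^r(\Theta)$ and preserves parity.

For integrable $h$, put $F_h(\theta,u)=\int_{z\cdot\theta\le u}h(z)\,dz$. This function determines $h$, by the Fourier slice theorem. Write $\mathcal Rh(\theta,u)$ for the integral of $h$ over $\{z\cdot\theta=u\}$. A function $H$ on $\Theta\times\mathbb R$ is odd if $H(-\theta,-u)=-H(\theta,u)$. Put
$$[H]_j=\max_{a+b\le j}\sup\langle u\rangle^{\alpha+a}|\partial_u^a\Omega^bH|.$$
This is equivalent to the $C^j$ norm in the variables $(\theta,y)$, $u=\sinh y$, with weight $e^{\alpha|y|}$.

We parametrize quantile levels by $s=L(t)=(1+e^{-\alpha t})^{-1}$ and regard fields as functions of $(\theta,t)$. Then $L'(t)\asymp e^{-\alpha|t|}$. Both $g=L$ and $g=\sigma$ satisfy
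$$|g^{(j)}|\le C_j\,g'\quad(j\ge1),\qquad g'(t+a)\asymp g'(t)\quad\text{for bounded }a.\tag{A.2}$$
For a field $v$, define
$$v^\sharp=\frac v{\sigma'(t)},\qquad v^\flat(\cdot,t)=\Pi_1\int_{L(-t)}^{L(t)}v\,ds.$$
Set $\|v\|_j=\|v^\sharp\|_{C^j}$ if $\alpha\ne1$, and $\|v\|_j=\|v^\sharp\|_{C^j}+\|v^\flat\|_{C^j}$ if $\alpha=1$. Let $\Gamma(B)$ be the convex set of odd $C^{k+1}$ fields with
$$\|\{\gamma-\sigma(t)\}^\sharp\|_{C^{k+1}}\le B,\qquad\partial_t\gamma\ge\sigma'(t)/B.$$

A *warp* is an odd function $\Psi$ on $\Theta\times\mathbb R$ with $\|\Psi-t\|_{C^{k+1}}\le C$ and $\partial_t\Psi\ge1/C$. By implicit differentiation, its inverse in the second variable is a warp, with a controlled constant.

## Appendix B. Auxiliary Lemmas and Propositions

**Lemma B.1.** *A field belongs to some $\Gamma(B)$ if and only if it equals $\sigma(\Psi)$ for a warp $\Psi$. The constants control each other.*

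*Proof.* Sufficiency follows from (A.2) and the chain rule. Conversely, let $\gamma\in\Gamma(B)$, so that $\partial_t\gamma\asymp\sigma'(t)$. Under (S1), integration from $t=0$ gives $\pm\gamma\asymp e^{|t|}$ for $\pm t\ge C$, and $\gamma$ is bounded for $|t|\le C$. Under (S2), $\gamma\to\pm1$ as $t\to\pm\infty$, and integration from $\pm\infty$ gives $1\mp\gamma\asymp1\mp\sigma(t)$.

In both cases $\Psi=\sigma^{-1}(\gamma)$ is defined and $\Psi-t$ is bounded. Hence $\partial_t\Psi\asymp1$. Differentiating $\sigma(\Psi)=\gamma$ repeatedly and dividing by $\sigma'(\Psi)$ bounds all derivatives up to order $k+1$, by induction and (A.2). ∎

For $\gamma=\sigma(\Psi)$, let $\Phi$ be the inverse warp and define $F_\gamma(\theta,\sinh y)=L\{\Phi(\theta,y)\}$. A density $f$ has field $\gamma$ exactly when $F_f=F_\gamma$.

**Lemma B.2.** *There is $B$ such that $\gamma_f=\sigma(\Psi_f)\in\Gamma(B)$ for all $f\in\mathcal F$. For $f,g\in\mathcal F$,*
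$$|(\gamma_f-\gamma_g)^\sharp(\theta,t)|\le Ce^{\alpha|t|}\,|F_f-F_g|\{\theta,\sinh\Psi_g(\theta,t)\}.\tag{B.1}$$

*Proof.* Suppose $|\partial^\beta h|\le C\langle z\rangle^{-\nu-|\beta|}$ for $|\beta|\le k$, where $\nu>p-1$. Differentiation under the integral gives
$$\Omega_{ij}\mathcal Rh=\mathcal R\Omega_{ij}h,\qquad\partial_u\mathcal Rh=\sum_i\theta_i\mathcal R\partial_ih.$$
Therefore $|\partial_u^a\Omega^b\mathcal Rh|\le C\langle u\rangle^{p-1-\nu-a}$ for $a+b\le k$. Also $\partial_uF_f=\mathcal Rf$ and, by the divergence theorem,
$$\Omega_{ij}F_f=F_{\Omega_{ij}f}=\theta_j\mathcal R(z_if)-\theta_i\mathcal R(z_jf).$$
Taking $h=f$ and $h=z_if$ yields
$$|\partial_u^a\Omega^bF_f|\le C\langle u\rangle^{-\alpha-a},\qquad1\le a+b\le k+1.$$

The two-sided bound on $f$ gives $\mathcal Rf\asymp\langle u\rangle^{-1-\alpha}$ and $F_f(1-F_f)\asymp\langle u\rangle^{-\alpha}$. It follows that
$$\Phi_f(\theta,y)=\frac1\alpha\log\frac{F_f}{1-F_f}(\theta,\sinh y)$$
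is a warp. Its inverse is $\Psi_f$, and Lemma B.1 applies.

Finally, with $y=\Psi_g(\theta,t)$,
$$|\Psi_f-\Psi_g|(\theta,t)\le C|\Phi_f-\Phi_g|(\theta,y)\le Ce^{\alpha|y|}|F_f-F_g|(\theta,\sinh y).$$
Together with (A.2), this gives (B.1). ∎

**Lemma B.3.** *Let $\gamma_0,\gamma_1\in\Gamma(B)$ and $v=\gamma_1-\gamma_0$. For $0\le\lambda\le1$, put $\gamma_\lambda=\gamma_0+\lambda v$ and $F_\lambda=F_{\gamma_\lambda}$. Then*
$$[\partial_\lambda F_\lambda]_j\le C\|v^\sharp\|_{C^j}\ \ (j\le k),\qquad[\partial_\lambda^2F_\lambda]_j\le C\|v^\sharp\|_{C^{j+1}}^2\ \ (j\le k-1).\tag{B.2}$$
*Under (S1), for $R\ge1$,*
$$\int\eta(u/R)\,\partial_\lambda F_\lambda\,du=-\int_0^1\eta(\gamma_\lambda/R)\,v\,ds.\tag{B.3}$$
*If in addition $\alpha=1$, then for $j\le k+1$,*
$$\Big\|\Pi_1\!\int\eta(u/R)\,\partial_\lambda F_\lambda\,du+v^\flat(\cdot,\log R)\Big\|_{C^j(\Theta)}\le C\|v^\sharp\|_{C^j}.\tag{B.4}$$

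*Proof.* Differentiate $\gamma_\lambda\{\theta,\Phi_\lambda(\theta,y)\}=\sigma(y)$ in $\lambda$ and in $y$ to obtain
$$\partial_\lambda\Phi_\lambda=-\partial_y\Phi_\lambda\,\frac{\sigma'(\Phi_\lambda)}{\sigma'(y)}\,v^\sharp(\theta,\Phi_\lambda).$$
The $\Phi_\lambda$ are warps, uniformly in $\lambda$. Thus $\|\partial_\lambda\Phi_\lambda\|_{C^j}\le C\|v^\sharp\|_{C^j}$ for $j\le k$. A second differentiation gives $\|\partial_\lambda^2\Phi_\lambda\|_{C^j}\le C\|v^\sharp\|_{C^{j+1}}^2$ for $j\le k-1$. Since $F_\lambda=L(\Phi_\lambda)$, (B.2) follows from (A.2).

Under (S1), the same identity says that $\partial_\lambda F_\lambda$ equals $-\partial_uF_\lambda$ times $v$ at level $s=F_\lambda$. Substituting this $s$ gives (B.3).

Let $\alpha=1$. The function $\eta(\gamma_\lambda/R)-1\{|t|\le\log R\}$ vanishes unless $\big||t|-\log R\big|\le C$. Its $\theta$-derivatives up to order $k+1$ are bounded. Moreover, $v\,ds=v^\sharp\cosh(t)L'(t)\,dt$, and $\cosh(t)L'(t)$ is bounded. This proves (B.4). ∎

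**Lemma B.4.** *For $f,g\in\mathcal F$, we have $\|\gamma_f-\gamma_g\|_{k+1}\le C$ and $\|\gamma_f-\gamma_g\|_0\le C|f-g|_0$.*

*Proof.* Put $h=f-g$ and $v=\gamma_f-\gamma_g$. Since $\int h=0$, we have $|F_h|\le C|h|_0\langle u\rangle^{-\alpha}$. Lemma B.2 then gives both bounds for $v^\sharp$.

It remains to treat $v^\flat$ when $\alpha=1$. Derivatives that involve $t$ are controlled by $v^\sharp$, because
$$\partial_tv^\flat=\cosh(t)L'(t)\,\Pi_1\{v^\sharp(\cdot,t)+v^\sharp(\cdot,-t)\}.\tag{B.5}$$
For the others, integrate (B.4) over $\lambda$. It suffices to bound $\Pi_1$ applied to
$$\int\eta(u/R)F_h\,du=-R\int h(z)\,\eta_1(z\cdot\theta/R)\,dz,\qquad\eta_1(u)=\int_0^u\eta.$$
The contribution of $|z|\le R$ is linear in $\theta$, so $\Pi_1$ removes it. Up to sign, the rest is
$$I(\theta)=\int_{|z|>1}h_R(z)\,\eta_1(z\cdot\theta)\,dz,\qquad h_R(z)=R^{p+1}h(Rz).$$

By rotation invariance of the domain, up to $k$ derivatives in $\theta$ can be moved onto $h_R$. We have $|\Omega^bh_R|\le C|h|_b|z|^{-p-1}$, and $\eta_1$ is bounded. Hence $\|I\|_{C^b}\le C|h|_b$ for $b\le k$. One more derivative can be placed on $\eta_1$. The result is bounded by
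$$C|h|_k\int_{|z|>1,\ |z\cdot\theta|\le2}|z|^{-p}\,dz.$$
This integral converges uniformly in $\theta$, which also justifies the differentiation. ∎

The next two results invert the linear map $h\mapsto F_h$. Put $J=\lfloor\alpha\rfloor$, so that $\ell=p+J+1$, and let $0\le r\le k-\ell$.

**Lemma B.5.** *Let $H$ be odd and vanish for $|u|\ge2$, with $\|H\|_{C^{\ell+r}}\le1$. Suppose $\int u^{j-1}H\,du\in\mathcal H_j$ for $1\le j\le J$. Then $H=F_\phi$ for a real function $\phi\in C^r$ with*
$$|\partial^\beta\phi(z)|\le C\langle z\rangle^{-\ell-|\beta|}\log(2+|z|),\qquad|\beta|\le r.$$

*Proof.* Let $\hat H(\theta,\rho)=\int e^{-i\rho u}H\,du$, and define $\Xi(\rho\theta)=i\rho\hat H(\theta,\rho)$. Since $H$ is odd, this is consistent for both signs of $\rho$. Also $\Xi(-\xi)=\overline{\Xi(\xi)}$. Let $\phi$ be the inverse Fourier transform of $\Xi$.

In polar coordinates, $\partial_\xi^\nu$ is $\rho^{-|\nu|}$ times a combination of the operators $(\rho\partial_\rho)^a\Omega^b$, $a+b\le|\nu|$, with coefficients smooth in $\theta$. Taylor expansion of the exponential and the moment conditions give
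$$\Xi(\rho\theta)=P(\rho\theta)+\rho^{J+1}\int H(\theta,u)\,e(\rho,u)\,du,$$
where $P$ is a polynomial with bounded coefficients and $e$ is smooth. Split $\Xi$ into
$$\Xi_1=\eta(|\xi|)P,\qquad\Xi_2=\eta(|\xi|)(\Xi-P),\qquad\Xi_3=\{1-\eta(|\xi|)\}\Xi.$$
The inverse transform of $\Xi_1$ is a Schwartz function with bounded seminorms.

For $\Xi_2$ we have $|\partial^\nu(\xi^\beta\Xi_2)|\le C|\xi|^{J+1+|\beta|-|\nu|}$ when $|\nu|\le\ell+r$. Use a smooth dyadic partition of unity, and integrate by parts either $0$ or $\ell+|\beta|$ times. The shell $|\xi|\asymp2^{-l}$ then contributes at most $C(2^l+|z|)^{-\ell-|\beta|}$ to $|\partial^\beta\phi(z)|$. Summation over $l\ge0$ gives the stated bound.

For $\Xi_3$, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$\int|\xi^\beta\Xi_3|\,d\xi\le C\int_\Theta\int_1^\infty\rho^{-1}\,|\rho^{p+1+|\beta|}\hat H|\,d\rho\,d\theta\le C.$$
Similarly, for $|\nu|=\ell+|\beta|$,
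$$\int|\partial^\nu(\xi^\beta\Xi_3)|\,d\xi\le C\sum_{a+b\le\ell+r}\int_\Theta\int_1^\infty\rho^{p-\ell}\,|(\rho\partial_\rho)^a\Omega^b\hat H|\,d\rho\,d\theta\le C.$$
Here we used $p-\ell\le-1$ and the fact that $\rho\partial_\rho\hat H$ is the transform of $-\partial_u(uH)$. So $\Xi_3$ contributes at most $C\langle z\rangle^{-\ell-|\beta|}$.

Thus $\phi$ is integrable with Fourier transform $\Xi$. Its projection in direction $\theta$ has the same Fourier transform as $\partial_uH(\theta,\cdot)$, and therefore $F_\phi=H$. ∎

**Proposition B.6.** *Let $H$ be odd, with $[H]_{\ell+r}\le A$. Suppose that for all $R\ge1$ and $1\le j\le J$,*
$$\Big\|\Pi_j\int u^{j-1}\eta(u/R)H\,du\Big\|_{C^{\ell+r}(\Theta)}\le AR^{j-\alpha}.\tag{B.6}$$
*Then $H=F_h$ for a function $h\in C^r$ with $|h|_r\le CA$. For $j<\alpha$, condition (B.6) holds with $CA$ in place of $A$ whenever $\int u^{j-1}H\,du\in\mathcal H_j$.*

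*Proof.* For the last statement, replace $\eta$ by $\eta-1$ in (B.6) and integrate the bound on $H$ over $|u|\ge R$.

For the first, let $d_{jl}(\theta)$ be the function inside the norm in (B.6) for $R=2^l$. Choose $\zeta_j\in C_c^\infty(-2,2)$ of parity $(-1)^{j-1}$ such that $\int u^{i-1}\zeta_j\,du=1\{i=j\}$ for $1\le i,j\le J$. Put $G_{-1}=0$ and
$$G_l=\eta(2^{-l}u)H-\sum_{j=1}^Jd_{jl}(\theta)\,2^{-lj}\zeta_j(2^{-l}u),\qquad l\ge0.$$
Each $G_l$ is odd and satisfies the moment conditions of Lemma B.5 exactly. Moreover, $G_l\to H$ uniformly.

For $l\ge1$, the difference of consecutive cutoffs is supported where $|u|\asymp2^l$. Together with (B.6), this shows that
$$H_l(\theta,u)=2^{l\alpha}(G_l-G_{l-1})(\theta,2^lu)$$
has $C^{\ell+r}$ norm at most $CA$ for every $l\ge0$. It vanishes for $|u|\ge2$. Lemma B.5 gives $H_l=F_{\phi_l}$. Define
$$h(z)=\sum_{l\ge0}2^{-l(p+\alpha)}\phi_l(2^{-l}z).$$
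For a fixed $\alpha'\in(\alpha,J+1)$,
$$|\partial^\beta h(z)|\le CA\sum_{l\ge0}2^{-l(p+\alpha+|\beta|)}\langle2^{-l}z\rangle^{-p-\alpha'-|\beta|}\le CA\langle z\rangle^{-p-\alpha-|\beta|}.$$
The series also converges in $L^1$, so $F_h=\sum_l(G_l-G_{l-1})=H$. ∎

**Proposition B.7 (Stable inversion of quantile fields).** *Let $\alpha\notin\{2,3,\dots\}$. Let $\gamma_0,\gamma_1\in\Gamma(B)$ satisfy $\int\gamma_i^j\,ds\in\mathcal H_j$ for $1\le j<\alpha$, and suppose $v=\gamma_1-\gamma_0$ has $\|v\|_k<\infty$. Then $F_{\gamma_1}-F_{\gamma_0}=F_h$, where*
$$|h|_r\le C\|v\|_{\ell+r},\qquad0\le r\le k-\ell.\tag{B.7}$$
*If $\alpha<2$ and $k\ge\ell+1$, then also*
$$|h-\mathcal Lv|_0\le C\|v\|_{\ell+1}^2,\qquad|\mathcal Lv|_0\le C\|v\|_\ell.\tag{B.8}$$
*Here $\mathcal L$ is a linear map that depends only on $\gamma_0$. It is defined on all odd $C^\ell$ fields with $\|v\|_\ell<\infty$ and, if $\alpha>1$, with $\int v\,ds\in\mathcal H_1$.*

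*Proof.* The function $H=F_{\gamma_1}-F_{\gamma_0}$ is odd, and $[H]_{\ell+r}\le C\|v\|_{\ell+r}$ by (B.2). If $\alpha<1$, which includes (S2), condition (B.6) is empty. For $1\le j<\alpha$, integration by parts gives
$$\int u^{j-1}H\,du=-\frac1j\int_0^1(\gamma_1^j-\gamma_0^j)\,ds\in\mathcal H_j.$$
For $j=\alpha=1$, condition (B.6) follows by integrating (B.4) over $\lambda$. Proposition B.6 now gives (B.7).

Let $\alpha<2$. The formula in the proof of Lemma B.3 defines $\dot H=\partial_\lambda F_\lambda|_{\lambda=0}$ as a linear function of $v$. The first bound in (B.2) with $j=\ell$, as well as (B.3) and (B.4) with $j=\ell$, hold at $\lambda=0$ for every $v$ in the stated domain. If $\alpha>1$, then $\int\dot H\,du=-\int v\,ds\in\mathcal H_1$. Proposition B.6 therefore defines $\mathcal Lv$ through $F_{\mathcal Lv}=\dot H$, with the stated bound.

The remainder is $H-\dot H=\int_0^1(1-\lambda)\,\partial_\lambda^2F_\lambda\,d\lambda$, so $[H-\dot H]_\ell\le C\|v\|_{\ell+1}^2$. If $1\le\alpha<2$, differentiation of (B.3) gives
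$$\int\eta(u/R)\,\partial_\lambda^2F_\lambda\,du=-R^{-1}\int_0^1\eta'(\gamma_\lambda/R)\,v^2\,ds.$$
The integrand is supported where $e^{|t|}\asymp R$. Hence the $C^\ell(\Theta)$ norm is at most $CR^{1-\alpha}\|v\|_\ell^2$. Proposition B.6 applies to the remainder and gives (B.8). ∎

**Lemma B.8.** *Let $f,g\in\mathcal F_\delta$ and $v=\gamma_f-\gamma_g$. Let $V=v^\sharp$ or, if $\alpha=1$, $V=v^\flat$. Then*
$$|V(\theta,t')-V(\theta,t)|\le Ce^{-\delta t},\qquad t'\ge t\ge0,\tag{B.9}$$
*and similarly for negative $t$. All $(\theta,t)$-derivatives of $V$ of order at most $k$, viewed as functions of $(\theta,s)\in\Theta\times[0,1]$, are Hölder continuous with a uniform exponent and norm.*

*Proof.* By (F3), $1-F_f=b_f(\theta)u^{-\alpha}+O(u^{-\alpha-\delta})$ for $u\ge1$, with $b_f\asymp1$. Hence $\Phi_f=y+c_f(\theta)+O(e^{-\delta y})$ and $\Psi_f=t-c_f(\theta)+O(e^{-\delta t})$, with $c_f$ bounded.

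For bounded $a$, the ratio $\sigma'(t+a)/\sigma'(t)$ equals $e^a+O(e^{-2t})$ under (S1) and $e^{-a/2}+O(e^{-t/2})$ under (S2). Integrating over $a$ from $\Psi_g-t$ to $\Psi_f-t$ proves (B.9) for $v^\sharp$.

If $\alpha=1$, then by (B.5), $\partial_tv^\flat$ converges at rate $e^{-\delta t}$. Its limit is zero, because $v^\flat$ is bounded by Lemma B.4. This proves (B.9) for $v^\flat$.

Now apply (A.1) on $\Theta\times[t,\infty)$ to $V(\cdot,\cdot+a)-V$, with $a\ge0$. Let $\delta'=\delta/(k+1)$. By Lemma B.4, every derivative $V'$ of order at most $k$ is Lipschitz in $(\theta,t)$, and so
$$|V'(\theta,t+a)-V'(\theta,t)|\le C\min(a,e^{-\delta't}).$$
Since $L(t+a)-L(t)\asymp e^{-\alpha t}\min(a,1)$, the function $V'$ is Hölder in $s$ with exponent $\delta'/(\alpha+\delta')$. ∎

## Appendix C. Proofs

### C.1 Proof of Proposition 3.1

Suppose $\bar\gamma=\gamma_\nu$. Then $\nu$ has the common marginals and hence a finite second moment. We have
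$$\sum_iw_i\int_0^1(\gamma_{\mu_i}-\bar\gamma)^2\,ds=\sum_iw_i\int(z\cdot\theta)^2\,d\mu_i-\int(z\cdot\theta)^2\,d\nu.$$
This is a nonnegative quadratic form in $\theta$ that vanishes at the coordinate vectors. It is therefore zero, and all $\mu_i$ equal $\nu$. ∎

### C.2 Proof of Theorem 3.2

Suppose $\bar\gamma=\gamma_\mu$ and $2\le j<\alpha$, so that (S1) is in force. Since $|\bar\gamma|\le C\{s(1-s)\}^{-1/\alpha}$, the measure $\mu$ has finite $j$th moments. Then $\int\bar\gamma^j\,ds=\int(z\cdot\theta)^j\,d\mu\in\mathcal H_j$.

Conversely, assume (3) and put $v=\bar\gamma-\gamma_{f_0}$. Lemma B.4 gives $\|v\|_0\le CW\varepsilon$ and $\|v\|_{k+1}\le CW$, for sums and for expectations alike. By (A.1),
$$\|v\|_k\le CW\varepsilon^{1/(k+1)}.$$
For small $\varepsilon$, it follows that $\bar\gamma\in\Gamma(B')$, where $B'$ depends only on $p,\alpha,k,M,W$. If $\alpha>1$, then $\int\bar\gamma\,ds\in\mathcal H_1$ by linearity.

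Proposition B.7 gives $F_{\bar\gamma}=F_{f_0+h}$, with $h\in C^{k-\ell}$ and $|h|_0\le C\varepsilon^{1/(k+1)}$. Choose $\varepsilon$ so that this is at most $1/(2M)$. Then $\bar f=f_0+h$ satisfies $\Delta(\bar f,f_0)\le1/2$. It has integral $F_{\bar\gamma}(\theta,\infty)=1$, and its field is $\bar\gamma$. ∎

### C.3 Proof of Theorem 3.3

(a) The first claim is Theorem 3.2. Densities between $f_0/2$ and $3f_0/2$ form a weakly compact set of probability measures. Weak convergence implies almost everywhere convergence of quantile fields. Hence every $d$-limit of convex combinations is the field of such a density.

(b) Let $h=\partial_1\partial_2\langle z\rangle^{2-p-\alpha}$. Then $|h|_k<\infty$. For some $c>0$, $\mathcal R\langle z\rangle^{2-p-\alpha}=c\langle u\rangle^{1-\alpha}$, so
$$F_h(\theta,u)=c(1-\alpha)\,\theta_1\theta_2\,u\langle u\rangle^{-1-\alpha}.\tag{C.1}$$
For small $\lambda\ne0$, $f_1$ thus belongs to $\mathcal F(\alpha,k,2M)$, differs from $f_0$, and has the same marginals. For $\alpha>2$, Proposition 3.1 completes the proof.

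Let $\alpha=2$. If a probability measure satisfies $\mu(|z|>R)\le CR^{-2}$ for all $R$, then, uniformly in $\theta$ and $R\ge2$,
$$\int_{R^{-2}}^{1-R^{-2}}\gamma_\mu^2\,ds=\int_{|z|\le R}(z\cdot\theta)^2\,d\mu+O(1).\tag{C.2}$$
Indeed, both integrals differ by $O(1)$ from $\int\min\{(z\cdot\theta)^2,R^2\}\,d\mu$. For the left one, use that $|\gamma_\mu|\le CR$ on the range of integration, and that $|\gamma_\mu|>R$ on a set of measure $O(R^{-2})$.

Suppose the average equals $\gamma_\nu$. Then $\nu$ has the marginals of $f_0$, so (C.2) applies to $f_0$, $f_1$ and $\nu$. Consequently there are symmetric matrices $A_R$ such that
$$w(1-w)\int_{R^{-2}}^{1-R^{-2}}(\gamma_{f_1}-\gamma_{f_0})^2\,ds=\theta^\top A_R\theta+O(1).$$
The left side is nonnegative and vanishes at the coordinate vectors. Hence the eigenvalues of $A_R$ are bounded below and its trace is bounded above. So $A_R$ is bounded, and $\gamma_{f_1}-\gamma_{f_0}\in L^2(ds)$ for every $\theta$.

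Now fix $\theta$ with $\theta_1\theta_2\ne0$. By (C.1), $|\Phi_{f_1}-\Phi_{f_0}|$ is bounded away from zero for large $y$. Since warps are Lipschitz, so is $|\Psi_{f_1}-\Psi_{f_0}|$ for large $t$. Thus $|\gamma_{f_1}-\gamma_{f_0}|\ge c(1-s)^{-1/2}$ near $s=1$, which is a contradiction. ∎

### C.4 Proof of Corollary 3.4

We construct the fields for $s\ge1/2$ and extend them to be odd. Inner products are taken in $L^2(1/2,1)$ for fixed $\theta$. Choose nonzero smooth functions $\beta_0,\dots,\beta_q\ge0$ with disjoint compact supports in $(1-s_0,1)$. Since $\gamma_f$ is strictly increasing in $s$, the Gram matrix of $1,\gamma_f,\gamma_f^2$ is invertible for each weight $\beta_l$.

Add to $v_i$ the term $\beta_0(s)\{a_i(\theta)+b_i(\theta)\gamma_f\}$ that makes it orthogonal to $1$ and $\gamma_f$. Call the result $v_i'$, and let $G(\theta)$ be the Gram matrix of the $v_i'$. For $l\ge1$, let $e_l$ be $\beta_l$ times the monic quadratic in $\gamma_f$ that makes the product orthogonal to $1$ and $\gamma_f$, scaled to unit norm. Choose $c_0>\sup_\theta\|G(\theta)\|$ and put
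$$v_i^*=v_i'+\sum_{l=1}^q\big[\{c_0I-G(\theta)\}^{1/2}\big]_{il}\,e_l.$$
These fields are $C^{k+1}$ and vanish near $s=1$. They are orthogonal to $1$ and $\gamma_f$, and their Gram matrix is $c_0I$.

After the odd extension,
$$\int_0^1\gamma_x\,ds=\int_0^1\gamma_f\,ds\in\mathcal H_1,\qquad\int_0^1\gamma_x^2\,ds=\int_0^1\gamma_f^2\,ds+2c_0|x|^2|\theta|^2\in\mathcal H_2.$$
For small $x$, $\gamma_x\in\Gamma(2B)$. Proposition B.7 gives $F_{\gamma_x}=F_{f+h}$ with $|h|_0\le C|x|$. Thus $f+h$ is a positive density with finite variance. Finally, $d^2(\gamma_x,\gamma_{x'})=2c_0|x-x'|^2$. ∎

### C.5 Proof of Theorem 4.1

The map $T$ is a diffeomorphism of the open ball onto $\mathbb R^p$, and (4) is the slicing (S2) applied to $T(Z)$. This gives injectivity.

Near $\partial D$, the pair $(\varrho,z/|z|)$, with
$$\varrho=|T(z)|^{-1/2}=(1-|z|^2)|z|^{-1/2},$$
is a smooth coordinate system up to the boundary. In these coordinates, $Z\sim f\in\mathcal F_D$ has a density $a(\varrho,\cdot)$, with respect to $d\varrho$ and surface measure, that is bounded in $C^k$ and bounded below. For large $|\zeta|$, the density of $T(Z)$ at $\zeta$ is
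$$\tfrac12\,a(|\zeta|^{-1/2},\zeta/|\zeta|)\,|\zeta|^{-p-1/2}.$$
Hence this density satisfies (F1)–(F3) with $\alpha=\delta=1/2$, $\ell=p+1$, and a constant that depends only on $p,k,M$.

The slice density at $\sigma(y)$ is $L'(\Phi)\,\partial_y\Phi/\sigma'(y)\asymp1$, since $L'$ and $\sigma'$ are both of order $e^{-|y|/2}$. This proves (a).

Ratios of densities are preserved by $T$. Part (b) therefore follows from Theorem 3.2 and the compactness argument in C.3(a). ∎

### C.6 Proof of Theorems 5.1 and 5.2

By C.5, it suffices to treat $f\in\mathcal F_\delta$ with $\alpha<2$, under (S1) or (S2). Fix $f_*\in\mathcal F_\delta$ and put $Y_i=\gamma_{f_i}-\gamma_{f_*}$.

Let $\mathbb B$ be the space of odd fields for which the derivatives appearing in $\|\cdot\|_k$ extend continuously to $\Theta\times[0,1]$. If $\alpha>1$, we also require $\int v\,ds\in\mathcal H_1$. Listing these derivatives identifies $\mathbb B$ with a closed subspace of a finite product of copies of $C(\Theta\times[0,1])$. By Lemmas B.4 and B.8, $Y_i\in\mathbb B$, $\|Y_i\|_{k+1}\le C$, and the listed derivatives of $Y_i$ have uniformly bounded Hölder norms.

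**Step 1: global fits.** Put $U_i=(1,X_i^\top)^\top$, $A=E(U_1U_1^\top)$ and $\hat A=n^{-1}\sum U_iU_i^\top$. Let $e_i=Y_i-U_i^\top A^{-1}E(U_1Y_1)$. The least squares identity gives
$$\hat\gamma_x-\gamma_x=(1,x^\top)\hat A^{-1}\,\frac1n\sum_iU_ie_i.$$
The variables $U_ie_i$ are centered. Their Hölder norms are at most $C(1+|X_i|^2)$, which is square integrable.

Independent copies of a centered process on a compact subset of Euclidean space with square integrable Hölder norm obey the central limit theorem in sup norm (Jain and Marcus, 1975). Since $\hat A\to A$, we obtain
$$\sup_{x\in\mathcal X}\|\hat\gamma_x-\gamma_x\|_k=O_p(n^{-1/2}).$$
For fixed $x$, $\sqrt n(\hat\gamma_x-\gamma_x)$ has a centered Gaussian limit in $\mathbb B$. Also $\sup_x\sum_i|w_i(x)|\le C$ with probability tending to one.

**Step 2: local fits.** With probability tending to one, the local linear weights vanish for $|X_i-x|>Cb_n$ and satisfy
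$$\sum w_i=1,\qquad\sum w_i(X_i-x)=0,\qquad\sum|w_i|\le C,\qquad\sum w_i^2\le\frac C{nb_n}.$$
Let $g(\cdot\mid f)$ and $g$ be the conditional and marginal densities of $X$. Then
$$\gamma_{x'}-\gamma_{f_*}=E\{Y_1\,g(x'\mid f_1)/g(x')\}.$$
By (R3), this has a linear expansion at $x$ with remainder $O(|x'-x|^2)$ in $\|\cdot\|_k$. Hence $\|\sum w_i\gamma_{X_i}-\gamma_x\|_k\le Cb_n^2$.

Conditionally on the predictors, Hoeffding's inequality shows that each listed derivative of $\sum w_i(\gamma_{f_i}-\gamma_{X_i})$ has sub-Gaussian values and increments. The increment metric is $C(\sum w_i^2)^{1/2}$ times a power of the Euclidean distance. Dudley's entropy bound (van der Vaart and Wellner, 1996, Corollary 2.2.8) bounds the conditional expected norm by $C(\sum w_i^2)^{1/2}$. Thus
$$\|\hat\gamma_x-\gamma_x\|_k=O_p\{b_n^2+(nb_n)^{-1/2}\}=O_p(n^{-2/5}).$$

**Step 3: inversion.** In both cases $\|\gamma_x-\gamma_{f_*}\|_{k+1}\le C$. As in Lemma B.2, the two-sided bound in (R1) implies that $\Phi_{m(x)}-y$ is bounded and that $\Phi_{m(x)}$ is bi-Lipschitz in $y$. Hence $\partial_t\gamma_x\ge c\sigma'(t)$, and all $\gamma_x$ lie in one set $\Gamma(B)$.

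By Steps 1 and 2, with probability tending to one all $\hat\gamma_x$ lie in one set $\Gamma(B')$. If $\alpha>1$, the first moment condition holds for both fields by linearity. Proposition B.7 gives $F_{\hat\gamma_x}=F_{m(x)+h_x}$, with
$$\sup_z|h_x/m(x)|\le C\|\hat\gamma_x-\gamma_x\|_\ell.$$
The right side tends to zero in probability, uniformly in $x$, at the stated rates. So $\hat m(x)=m(x)+h_x$ is a positive density with field $\hat\gamma_x$. With (2), this proves Theorem 5.1.

If $k\ge\ell+1$, then (B.8) gives
$$\big|\sqrt n\,h_x-\mathcal L\{\sqrt n(\hat\gamma_x-\gamma_x)\}\big|_0=O_p(n^{-1/2}).$$
The map $v\mapsto\mathcal Lv/m(x)$ is bounded and linear from $\mathbb B$ to the bounded functions with the sup norm. Theorem 5.2 follows from Step 1 and the continuous mapping theorem. ∎

### C.7 Proof of Theorem 5.3

A measurable choice of $\hat f_i$ is obtained by searching a countable $L^1$-dense subset of $\mathcal F_\delta$. Half-spaces form a VC class, so the expected largest deviation of each empirical measure is at most $CN^{-1/2}$. The bounded differences inequality and a union bound give
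$$\max_i\sup|F_{\hat f_i}-F_{f_i}|=O_p\{(\log n/N)^{1/2}\}.$$

Let $f,g\in\mathcal F_\delta$ and $\rho=\sup|F_f-F_g|$. For $\tau\ge0$, apply (B.1) where $|t|\le\tau$, integrating it to treat $v^\flat$ when $\alpha=1$. Apply (B.9) where $|t|>\tau$. This gives
$$\|\gamma_f-\gamma_g\|_0\le C(\rho e^{\alpha\tau}+e^{-\delta\tau}).$$
Optimizing over $\tau$, and using (A.1) and Lemma B.4, yields $\|\gamma_f-\gamma_g\|_\ell\le C\rho^\kappa$.

Replacing $f_i$ by $\hat f_i$ therefore changes $\hat\gamma_x$ by $O_p\{(\log n/N)^{\kappa/2}\}=O_p(n^{-1/2})$ in $\|\cdot\|_\ell$, uniformly in $x$. The bound in $\|\cdot\|_{k+1}$ and the first moment condition are preserved. Step 3 of C.6 uses only these properties, so it applies unchanged. ∎
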